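# The Number of Equilibria in Wideband Rayleigh Networks With Heterogeneous Users: A Poisson Limit Approach

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how many Nash equilibria the power control game between rate maximizers and energy-efficiency maximizers typically has. We consider a fixed number of links, $N\to\infty$ independent Rayleigh subchannels, and equal power budgets proportional to $N$. For fixed circuit powers, the answer is governed by the number $J$ of rate maximizers. At any fixed signal-to-interference ratio (SIR), with probability tending to one, the equilibrium is unique if $J\le1$, while there are exponentially many equilibria if $J\ge2$. Uniqueness is lost at an SIR of order $\log N$ if $J\ge2$, and of order $\log\log N/\sqrt{\log N}$ if $J=1$. At both transitions the number of equilibria converges in law to $3^Y$, where $Y$ is Poisson with an explicit mean. For $J=0$, uniqueness persists down to an SIR equal to a negative power of $N$. When the circuit powers grow as $N^\gamma$ with $0<\gamma<1$ and the SIR stays away from zero, a pairwise criterion locates the transition to first order.

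## I. Introduction

Stupia, Sanguinetti, Bacci and Vandendorpe [1] introduced a game on parallel Gaussian interference channels in which some links maximize their rate and the others their energy efficiency (EE). They gave sufficient conditions for a unique Nash equilibrium (NE). They also recorded how often two algorithms reach the same point on Rayleigh channels, as a function of the SIR. Their conditions become more demanding when EE users are present, which suggests that such users endanger uniqueness.

We ask how many equilibria the game actually has in that random ensemble, and how this number depends on the objectives that the users choose. With many subchannels and fixed circuit powers, it is the rate maximizers who cause multiplicity, and two of them suffice.

### A. Related works

Sufficient conditions for uniqueness in the rate game go back to [2]. We use the linear complementarity viewpoint of [3], and the idea from [4] of discarding subchannels on which a user cannot transmit. Sufficient conditions for EE games appear in [1] and [5]–[8], with [8] improving on [1] for networks of EE users. These conditions do not determine when uniqueness fails.

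The closest counting result is [9]: two rate maximizers on two subchannels almost surely have one or three equilibria. With a common receiver, the rate game almost surely has a unique NE [10]. For a different EE utility, it is known that users concentrate on their best carriers and tend to separate when carriers are plentiful [11], [12]. Poisson limits are classical for pure equilibria of finite games with independent payoffs [13]. We know of no earlier limit law for the number of waterfilling equilibria in an interference channel, even with rate maximizers only.

### B. Contributions

We keep the normalization of [1, Section VI] and let $N$ grow with the number $K$ of links fixed. The table summarizes the results for fixed circuit powers. The constant $\ell$ is the cutoff gain of single-user waterfilling.

| Rate maximizers | Values of $(K-1)\mathrm{SIR}$ covered | Transition in $(K-1)\mathrm{SIR}$, to first order |
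|---|---|---|
| $J\ge2$ | bounded away from zero | $\log N/(2\ell)$ |
| $J=1$ | at least $(\log N)^{-1/2}$ | $3\log\log N/(4\sqrt{\ell\log N})$ |
| $J=0$ | at least $N^{-1/(2K^2)}$ | none, unique throughout |

At both transitions we obtain the limiting distribution of the number of equilibria. For comparison, in this ensemble the conditions of [1] require an SIR of order at least $N\log N$, and those of [8] an SIR of order at least $N$. We also locate the transition for circuit powers growing as $N^\gamma$, $0<\gamma<1$, with SIR bounded away from zero.

### C. Organization

Section II describes the model, and Section III decomposes it over the subchannels. Fixed and growing circuit powers are treated in Sections IV and V. Section VI concludes, and the longer proofs are in the appendices.

### D. Notation

We write $L=\log N$ and $[x]^+=\max(x,0)$. Limits refer to $N\to\infty$, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants independent of $N$. The prefix $\Delta$ denotes the difference between two configurations. We pass to subsequences when splitting into cases, and use without comment that a binomial variable with diverging mean is w.h.p. within a factor two of its mean.

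## II. Nash Equilibrium Problem

There are $K\ge2$ users, $N$ subchannels and unit noise power. The power gains are $|H_{k,k}(n)|^2=g_k(n)$ and $|H_{k,i}(n)|^2=\epsilon X_{k,i}(n)$ for $i\ne k$. All $g_k(n)$ and $X_{k,i}(n)$ are independent unit exponentials. Thus $\mathrm{SIR}=1/((K-1)\epsilon)$, where $\epsilon>0$ may depend on $N$. Set

$$z_k(n)=\frac{1+\epsilon\sum_{i\ne k}X_{k,i}(n)p_i(n)}{g_k(n)},\qquad T(n)=\sum_{k}\sum_{i\ne k}X_{k,i}(n).\tag{1}$$

User $k$ chooses $\mathbf p_k\in\mathbb R_+^N$ with $\mathbf 1^T\mathbf p_k\le NP$. The $J$ users in $\mathcal K_R$ maximize $R_k=\sum_n\log(1+p_k(n)/z_k(n))$. The remaining users, in $\mathcal K_E$, maximize $R_k/(\Psi_k+\mathbf 1^T\mathbf p_k)$. The circuit powers are $\Psi_k=\psi_kN^\gamma$. The parameters $K$, $J$, $P>0$, $\psi_k>0$ and $\gamma\in[0,1)$ are fixed. The simulations in [1] use budgets $N$ and unit circuit powers, corresponding to $P=\psi_k=1$ and $\gamma=0$.

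We call this game $\mathcal G$ and denote its number of pure NE points by $Z_N$. A pair $(\mathbf w,\mathbf p)$ of water levels and powers is *consistent* if, on each subchannel, it solves the *local problem*

$$p_k(n)=[w_k-z_k(n)]^+\qquad\forall k.\tag{2}$$

This problem always has a solution, by Brouwer's theorem. Define

$$S_k=\sum_n\phi(w_k,z_k(n)),\qquad \phi(w,z)=\begin{cases}w\log(w/z)-w+z,&w>z,\\0,&w\le z.\end{cases}\tag{3}$$

**Proposition 1** ([1, Proposition 4]). *A profile $\mathbf p$ is an NE if and only if it belongs to a consistent pair such that $\mathbf 1^T\mathbf p_k=NP$ for $k\in\mathcal K_R$, and $\max\{\mathbf 1^T\mathbf p_k-NP,\,S_k-\Psi_k\}=0$ for $k\in\mathcal K_E$.*

To match this with [1], note that $S_k=w_kR_k-\mathbf 1^T\mathbf p_k$, so $S_k=\Psi_k$ is Dinkelbach's condition. An NE determines its levels, because every user transmits somewhere. The budgets of the EE users will turn out to be inactive, so we put

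$$G_k=\mathbf 1^T\mathbf p_k-NP\quad(k\in\mathcal K_R),\qquad G_k=S_k-\Psi_k\quad(k\in\mathcal K_E).\tag{4}$$

Any two consistent pairs satisfy

$$\Delta p_k(n)=\omega_k(n)\big(\Delta w_k-\Delta z_k(n)\big),\tag{5}$$

$$\Delta S_k=\int_0^1\sum_n\big[\log(1+s_n)\,\Delta w_k-s_n\,\Delta z_k(n)\big]dx.\tag{6}$$

Here $\omega_k(n)\in[0,1]$ equals one if user $k$ transmits on $n$ in both pairs, and zero if it does so in neither. The quantity $s_n=[w_k/z_k(n)-1]^+$ is evaluated at position $x$ along the segment joining the pairs.

Finally, for a unit exponential $g$, define $\bar w$ and $\ell$ by

$$\bar p(w)=\mathbb E[w-1/g]^+,\qquad \bar p(\bar w)=P,\qquad \ell=1/\bar w.\tag{7}$$

Observe that $\bar p'(w)=e^{-1/w}$.

## III. Per-Subchannel Formulation of $\mathcal G$

### A. Two users on one subchannel

Suppose that only users 1 and 2 can transmit, with levels $w_1,w_2$ and noise powers $\nu_1,\nu_2$. With $a_k=g_kw_k-\nu_k$, $b_1=\epsilon X_{1,2}$ and $b_2=\epsilon X_{2,1}$, the local problem is

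$$g_1p_1=[a_1-b_1p_2]^+,\qquad g_2p_2=[a_2-b_2p_1]^+.\tag{8}$$

We call it *$\beta$-bistable* if $a_1,a_2>0$ and both of the following ratios are at least $\beta$:

$$r_1=\frac{b_1a_2}{g_2a_1},\qquad r_2=\frac{b_2a_1}{g_1a_2}.\tag{9}$$

For $\beta=1$, this says that either user, transmitting alone, keeps the other silent.

**Proposition 2.** *Problem (8) has a unique solution unless it is $1$-bistable. If it is $\beta$-bistable for some $\beta>1$, it has exactly three solutions. For given positive $w_k,\nu_k$, it is $\beta$-bistable with probability*

$$q=\mu_1\mu_2e^{-\mu_1-\mu_2}\int_0^\infty\frac{e^{-\alpha_1x-\alpha_2/x}\,dx}{\big((\mu_1+\alpha_1)x+\mu_2+\alpha_2\big)^2},\tag{10}$$

*where $\mu_k=\nu_k/w_k$, $\alpha_1=\beta\nu_1/(\epsilon w_2)$ and $\alpha_2=\beta\nu_2/(\epsilon w_1)$.*

*Proof:* If some $a_k\le0$, then $p_k=0$ and the solution is unique. Otherwise, user 1 alone gives a solution exactly when $r_2\ge1$, and user 2 alone exactly when $r_1\ge1$. A solution with both users active satisfies

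$$(1-r_1r_2)\,g_kp_k=a_k(1-r_k),\qquad k=1,2.\tag{11}$$

Comparing signs gives the counts.

Now write $g_k=\mu_k(1+y_k)$. Bistability means that $y_1,y_2>0$, $X_{1,2}\ge\alpha_1(y_1+y_1/y_2)$ and $X_{2,1}\ge\alpha_2(y_2+y_2/y_1)$. Integrating out the cross gains, substituting $y_1=xy_2$ and integrating over $y_2$ gives (10). ∎

### B. Weakly coupled subchannels

**Proposition 3.** *Fix a subchannel and numbers $\theta_k>0$, and consider real levels $w_k\le1/\theta_k$. Only the users in $\mathcal A=\{k:g_k>\theta_k\}$ can transmit. Suppose that*

$$\rho=\frac\epsilon2\sum_{k,i\in\mathcal A,\ k\ne i}\frac{X_{k,i}}{\sqrt{\theta_k\theta_i}}<1.$$

*Then the local solution is unique. In the norm $\|\mathbf x\|_\theta^2=\sum_k\theta_kx_k^2$, it satisfies*

$$\|\Delta\mathbf p\|_\theta\le\frac{\|\Delta\mathbf w\|_\theta}{1-\rho},\qquad\sqrt{\theta_k}\,|\Delta z_k|\le2\rho\|\Delta\mathbf p\|_\theta\quad(k\in\mathcal A).\tag{12}$$

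*Proof:* Let $x_k=\sqrt{\theta_k}|\Delta p_k|$. For $k\in\mathcal A$, (1) gives $\sqrt{\theta_k}|\Delta z_k|\le\sum_{i\ne k}\epsilon X_{k,i}x_i/\sqrt{\theta_k\theta_i}$, which proves the second bound. For the first, multiply $|\Delta p_k|\le|\Delta w_k|+|\Delta z_k|$ by $\sqrt{\theta_k}x_k$, sum over $\mathcal A$, and use $x_kx_i\le\|\mathbf x\|^2/2$. ∎

### C. Confinement of the water levels

We say that a box $\mathcal W=\prod_k[w_k^-,w_k^+]$ *traps* $\mathcal G$ if two conditions hold:

- Every consistent pair with $\mathbf w\in\mathcal W$ has $G_k<0$ when $w_k=w_k^-$, and $G_k>0$ when $w_k=w_k^+$.
- The NE points are exactly the consistent pairs with $\mathbf w\in\mathcal W$ and $\mathbf G=\mathbf 0$.

A *branch* of a subchannel is a solution of its local problem that depends continuously on $\mathbf w\in\mathcal W$.

**Proposition 4.** *If $\mathcal W$ traps $\mathcal G$, then any choice of branches on any set of subchannels is followed by some NE.*

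*Proof:* Define a continuous self-map of $\mathcal W\times[0,\max_kw_k^+]^{KN}$ as follows. Replace $\mathbf w$ by the projection of $\mathbf w-\mathbf G$ onto $\mathcal W$. Replace the powers by the chosen branches where these are given, and by the right side of (2) elsewhere. A Brouwer fixed point is consistent. The sign conditions exclude the faces of $\mathcal W$, so $\mathbf G=\mathbf 0$. ∎

For a large constant $C_0$ and $e\in\mathcal K_E$, let

$$W=C_0(1+\epsilon)^{K-1},\quad\lambda_0=(1-\gamma)L-4\log L-(K-1)\log W,\quad\mathcal N_e=\{n:g_e(n)>\lambda_0\}.\tag{13}$$

We call the members of $\bigcup_e\mathcal N_e$ the *EE subchannels*.

**Proposition 5.** *Assume that $\epsilon$ is bounded, or that $\gamma=0$ and $\epsilon\le N^{1/(2K^2)}$. Then w.h.p. the box $\mathcal W_0=[0,W]^{\mathcal K_R}\times[0,1/\lambda_0]^{\mathcal K_E}$ traps $\mathcal G$. In this box, user $e$ transmits only on $\mathcal N_e$. Moreover, w.h.p. $|\mathcal N_e|\le2N^\gamma L^4W^{K-1}$, and these sets are disjoint if $\gamma=0$. The box still traps $\mathcal G$ w.h.p. under any combination of the following restrictions:*

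1. *$w_k\ge\bar w/2$ for $k\in\mathcal K_R$;*
2. *$|w_k-\bar w|\le\delta$ for $k\in\mathcal K_R$ and any fixed small $\delta>0$, if $\epsilon\to0$;*
3. *$|w_k-\bar w|\le N^{-(1-\gamma)/3}$ for $k\in\mathcal K_R$, if $J=1$;*
4. *$|1/w_e-\log(N/(\Psi_eL^3))|\le C$ for $e\in\mathcal K_E$ and a large constant $C$, if $\epsilon$ is bounded.*

*Proof:* See Appendix A. ∎

### D. Many bistable subchannels

Let $\bar\lambda_k=\ell$ for $k\in\mathcal K_R$ and $\bar\lambda_k=(1-\gamma)L$ for $k\in\mathcal K_E$. To first order, these are the cutoff gains without interference. Define

$$\Xi_N=\frac1L\min_{k\ne i}\Big(\bar\lambda_k+\bar\lambda_i+\frac2\epsilon\sqrt{\bar\lambda_k\bar\lambda_i}\Big).\tag{14}$$

**Proposition 6.** *Let $\epsilon$ be bounded. If $\limsup\Xi_N<1$, then $\log Z_N\ge N^c$ w.h.p. If $J\ge2$ and $\epsilon$ is also bounded away from zero, then $\log Z_N\ge cN$ w.h.p.*

*Proof:* Appendix B finds many subchannels that are bistable throughout a trapping box. ∎

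## IV. Analysis of the Nash Equilibria

In this section the circuit powers are fixed, so $\gamma=0$.

**Theorem 1.** *Let $\gamma=0$, $J=0$ and $\epsilon\le N^{1/(2K^2)}$. Then w.h.p. the NE is unique, and each user plays its interference-free optimum.*

*Proof:* By Proposition 5, each user transmits only where no other user can. The equilibrium equations become $\sum_n\phi(w_e,1/g_e(n))=\Psi_e$, and each has exactly one root. ∎

We say that the count $Z_N$ *has intensity* $\Lambda_N$ if the following holds along every subsequence. When $\Lambda_N\to\infty$, we have $Z_N\to\infty$ in probability. When $\Lambda_N\to\Lambda\in[0,\infty)$,

$$\Pr(Z_N=3^j)\to e^{-\Lambda}\frac{\Lambda^j}{j!},\qquad j=0,1,2,\dots\tag{15}$$

In particular, $\Pr(Z_N=1)=e^{-\Lambda_N}+o(1)$. The NE is then unique w.h.p. if and only if $\Lambda_N\to0$.

**Theorem 2.** *Let $\gamma=0$ and $J\ge2$, and let $\epsilon$ be bounded. Then $Z_N$ has intensity*

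$$\Lambda_N=C_J\,N\epsilon^{5/2}e^{-2\ell/\epsilon},\qquad C_J=\frac14\binom J2\sqrt{\frac\pi\ell}\;\chi^{J-2}\,e^{2(J-1)P\ell^2\xi-2\ell},\tag{16}$$

*where $\xi=\int_\ell^\infty x^{-1}e^{\ell-x}dx$ and $\chi=\mathbb E\big[(1+[1-\ell/g]^+)^{-2}\big]$.*

*Proof:* Appendix C shows that, near the transition, $Z_N$ is w.h.p. a product of independent local solution counts, and computes their distribution. ∎

**Theorem 3.** *Let $\gamma=0$, $J=1$ and $\epsilon\le\sqrt L$. Put $u=\sqrt{\ell L}/\epsilon$. Then $Z_N$ has intensity*

$$\Lambda_N=\frac{\sum_{e\in\mathcal K_E}\Psi_e}{\exp(\ell)-1}\,(\ell L)^{3/2}\,\mathcal I(u),\qquad\mathcal I(u)=\int_0^\infty e^{-u(x+1/x)}dx.\tag{17}$$

*Proof:* Appendix D counts the subchannels on which the rate maximizer and one EE user can silence each other. ∎

Laplace's method gives $\mathcal I(u)\sim\sqrt{\pi/u}\,e^{-2u}$ as $u\to\infty$. Theorems 1 and 3 and Proposition 6 therefore yield the following dichotomy.

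**Corollary 1.** *Let $\gamma=0$ and fix any SIR. If $J\le1$, then $Z_N=1$ w.h.p. If $J\ge2$, then $Z_N\ge e^{cN}$ w.h.p.*

**Remark 1.** *Both transitions have the shape of a Gumbel distribution function. If $J\ge2$ and $2\ell/\epsilon=L-\frac52\log L+x$, then*

$$\Pr(Z_N=1)\to\exp\big(-C_J(2\ell)^{5/2}e^{-x}\big).$$

*If $J=1$ and $2u=\frac32\log L-\frac12\log\log L+x$, then*

$$\Pr(Z_N=1)\to\exp\Big(-\sqrt{\tfrac{4\pi}3}\;\frac{\ell^{3/2}\sum_{k\in\mathcal K_E}\Psi_k}{e^\ell-1}\,e^{-x}\Big).$$

**Remark 2** (Comparison with sufficient conditions). *The matrix $\mathbf B$ of [1, Theorem 3] has unit diagonal and negative off-diagonal entries of magnitude at least $\epsilon NP\max_nX_{k,i}(n)$. Its positive definiteness thus requires an SIR of order $N\log N$. Propositions 3 and 4 of [8] require the matrix with off-diagonal entries $\epsilon\max_nX_{k,i}(n)/g_k(n)$ to have spectral radius below one. Since $\Pr(X/g>x)=1/(1+x)$, this requires an SIR of order $N$. Those propositions concern $J=0$, where Theorem 1 gives uniqueness even as the SIR tends to zero.*

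## V. Growing Circuit Powers

A larger circuit power makes an EE user spread over more subchannels. The next result quantifies the effect on uniqueness.

**Theorem 4.** *Let $0<\gamma<1$ and let $\epsilon$ be bounded. If $\liminf\Xi_N>1$, then $Z_N=1$ w.h.p. If $\limsup\Xi_N<1$, then $\log Z_N\ge N^c$ w.h.p.*

*Proof:* The second claim is Proposition 6. The first is proved in Appendix E. ∎

**Remark 3.** *For $J\ge2$, the transition stays at $1/\epsilon\sim L/(2\ell)$. For $J=1$, it moves to $1/\epsilon\sim\gamma\sqrt L/(2\sqrt{\ell(1-\gamma)})$, so Corollary 1 does not extend to $\gamma>0$. For $J=0$ and $\gamma\le1/2$, uniqueness holds w.h.p. at every fixed SIR. For $J=0$ and $\gamma>1/2$, the transition occurs at the constant value*

$$\mathrm{SIR}=\frac{2\gamma-1}{2(1-\gamma)(K-1)}.$$

## VI. Conclusion

For independent Rayleigh subchannels and equal budgets proportional to $N$, we have located the loss of uniqueness in the heterogeneous game. For fixed circuit powers and $J\ge1$, we have also found the limiting law of the number of equilibria at the transition. Each subchannel on which two users can silence each other multiplies that number by three.

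The results are asymptotic and give no error bound for a particular size, such as $N=16$ in [1]. They do not address correlated subchannels or the convergence of specific algorithms.

## Appendix A: Proof of Proposition 5

W.h.p., for each $k$, at least $cN(1+\epsilon)^{1-K}$ subchannels have $g_k\ge4$ and $\epsilon X_{k,i}\le1/K$ for all $i\ne k$. If $w_k=\max_iw_i\ge1$, these subchannels have $z_k\le(1+w_k)/4\le w_k/2$. For $C_0$ large, $w_k=\max_iw_i\ge W$ therefore forces $\mathbf 1^T\mathbf p_k>NP$. All equilibrium levels are thus below $W$. We also take $C_0>\max\{1,2\bar w\}$.

Call a subchannel *private* to $k$ if $g_i\le1/W$ for all $i\ne k$. When all levels are at most $W$, no other user transmits there. This event is independent of $g_k$ and has probability at least $(2W)^{1-K}$.

W.h.p., at least $cN^\gamma L^4$ subchannels are private to $e$ and have $g_e\ge\lambda_0+1$. If $w_e\ge1/\lambda_0$, each contributes at least $cL^{-3}$ to $S_e$, so $S_e>\Psi_e$. Hence every NE has its levels in $\mathcal W_0$, and the signs on the upper faces are as required. On the lower faces they are trivial.

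The size of $\mathcal N_e$ is binomial with mean $N^\gamma L^4W^{K-1}=o(N)$. In $\mathcal W_0$, user $e$ thus radiates less than $NP$, and Proposition 1 reduces to $\mathbf G=\mathbf 0$. For $\gamma=0$, the expected overlap of two such sets is $L^8W^{2K-2}/N\to0$.

Each restriction follows from bounds on $G_k$ that are monotone in $w_k$ and valid throughout $\mathcal W_0$, so the restrictions can be combined. For 1 and 2, apply Chebyshev's inequality at the relevant endpoints to the sums of

$$[w_k-(1+\epsilon WT)/g_k]^+\le p_k\le[w_k-1/g_k]^+.$$

For 3, the upper bound is attained outside the EE subchannels. At the two endpoints, the mean of its sum differs from $NP$ by order $N^{(2+\gamma)/3}$. This dominates both the fluctuation, of order $\sqrt N$, and the contribution $O(N^\gamma L^4W^K)$ of the EE subchannels.

For 4, put $y=[g/\lambda-1]^+$. Then

$$\lambda\,\phi(1/\lambda,1/g)=\log(1+y)-\frac y{1+y}\in\Big[\frac{y^2}2-y^3,\ \frac{y^2}2\Big].$$

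So $\phi(1/\lambda,1/g)$ has mean $e^{-\lambda}\lambda^{-3}(1+O(1/\lambda))$ and second moment $O(e^{-\lambda}\lambda^{-6})$. Suppose that subchannels belong to a set $\mathcal F$ with probability $q_{\mathcal F}\ge c$, independently of each other and of the gains $g_e$. Then

$$\sum_{n\in\mathcal F}\phi(1/\lambda,1/g_e(n))=\frac{q_{\mathcal F}Ne^{-\lambda}}{\lambda^3}\Big(1+O(1/\lambda)+O_P\big((Ne^{-\lambda})^{-1/2}\big)\Big).\tag{18}$$

With $\lambda=1/w_e$, the sum $S_e$ lies between this sum over the private subchannels and this sum over all subchannels. Restriction 4 follows.

## Appendix B: Proof of Proposition 6

Consider subchannels with $g_j\le1/W$ for all $j\ne1,2$, an event of probability at least $c$. If $B$ of them have $a_1,a_2>0$ and $r_1,r_2>1$ throughout a trapping box, each has three distinct affine branches. Proposition 4 then gives $Z_N\ge3^B$.

First let $J\ge2$ and $\epsilon\ge c$. Take two rate users, whose levels lie in $[\bar w/2,W]$. Require $g_1,g_2\in[4\ell,5\ell]$ and $b_1,b_2>25\ell^2W$. Then $a_k\in[1,5\ell W]$, so $r_1,r_2>1$. These requirements have probability at least $c$, and hence $B\ge cN$ w.h.p.

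In the remaining cases, $J\le1$ or $\epsilon\to0$. Let users 1 and 2 attain the minimum in (14), with $h=\sqrt{\bar\lambda_1/\bar\lambda_2}\le1$. We have $h=1$ unless $J=1$, in which case $h\asymp L^{-1/2}$. Proposition 5, with $\delta$ tending to zero slowly, gives a trapping box on which $w_1\bar\lambda_1=1+o(h)$ and $w_2\bar\lambda_2=1+o(1)$. For a small fixed $\sigma>0$, require

$$\frac{g_1/\bar\lambda_1-1}h,\ \ \frac{g_2}{\bar\lambda_2}-1\in[\sigma,\sigma+\sigma^2],\qquad b_1,b_2>(1+2\sigma)^2\sqrt{\bar\lambda_1\bar\lambda_2}.$$

Throughout the box, $a_1,a_2>0$ and $a_1/a_2$ is within a factor $1+2\sigma$ of $h$. Also $g_k\le(1+2\sigma)\bar\lambda_k$, so $r_1,r_2>1$. The requirements have probability at least $c\,hN^{-(1+2\sigma)^2\Xi_N}$. For small $\sigma$, this gives $B\ge N^c$ w.h.p.

## Appendix C: Proof of Theorem 2

Let $\eta=1/(30K)$. If $2\ell/\epsilon<(1-\eta)L$, then $\Lambda_N\to\infty$ and Proposition 6 applies. We therefore assume $2\ell/\epsilon\ge(1-\eta)L$, so that $\epsilon\to0$. Put $\theta=(1-\eta/2)\ell$, and use restriction 2 to ensure that all levels are at most $1/\theta$.

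Call a subchannel *regular* if $\epsilon T\le2(1-\eta)\ell$, and *exceptional* otherwise. Since $T$ has a gamma distribution, the expected number of exceptional subchannels is at most $N^{2\eta}$ for large $N$. W.h.p. the following all hold:

- There are at most $N^{3\eta}$ exceptional subchannels.
- None of the $O(L^4)$ EE subchannels is exceptional.
- All $g_k(n)$ and $X_{k,i}(n)$ are at most $L+\log L$, and $\sum_nT(n)\le CN$.

On regular subchannels, Proposition 3 applies with $\theta_k=\theta$ and $\rho\le\epsilon T/(2\theta)\le1-\eta/2$.

*1) A reference level.* On a regular subchannel, let $\boldsymbol\pi(v)$ be the local solution when the rate users have level $v$ and the EE users have level zero. On an exceptional subchannel, set $\boldsymbol\pi(v)=\mathbf 0$. The mean $\mathbb E\pi_k(v)$ is the same for all rate users, is continuous in $v$, and tends uniformly to $\bar p(v)$. Hence there is a deterministic $w^*\to\bar w$ with $\mathbb E\pi_k(w^*)=P$.

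The variable $([w^*-1/g_k]^+-\pi_k(w^*))/\epsilon$ is bounded by $CT$. It converges almost surely to

$$\mathbb 1\{g_k>\ell\}\,g_k^{-1}\sum_{i\in\mathcal K_R\setminus\{k\}}X_{k,i}[\bar w-1/g_i]^+.$$

Dominated convergence and $\bar p'(\bar w)=e^{-\ell}$ give $w^*=\bar w+\epsilon(J-1)P\xi+o(\epsilon)$. Consequently,

$$t:=\frac2{\epsilon w^*}=\frac{2\ell}\epsilon-2(J-1)P\ell^2\xi+o(1).\tag{19}$$

*2) A narrow box.* Let $\sum'$ run over the regular subchannels that are not EE subchannels. On these, only the rate users' levels $\mathbf w_R$ matter. By (5) and (12), uniformly over pairs of configurations,

$$\sum\nolimits'\Delta p_k(n)=V_k\Delta w_k+O(\epsilon N)\|\Delta\mathbf w_R\|,\qquad V_k=\sum\nolimits'\omega_k(n)\ge cN.\tag{20}$$

The lower bound comes from the subchannels with $g_k\ge4\ell$ and $T\le1$.

Compare a consistent pair with $\boldsymbol\pi(w^*)$, whose total powers are w.h.p. $NP+O(N^{3/5})$. For $k\in\mathcal K_R$, we get

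$$G_k=V_k(w_k-w^*)+o(N)\|\mathbf w_R-w^*\mathbf 1\|_\infty+O(N^{3/5}).$$

Thus $G_k$ has the sign of $w_k-w^*$ whenever $|w_k-w^*|=\|\mathbf w_R-w^*\mathbf 1\|_\infty\ge N^{-1/3}$. The part $\mathcal W$ of $\mathcal W_0$ on which $\|\mathbf w_R-w^*\mathbf 1\|_\infty\le N^{-1/3}$ therefore traps $\mathcal G$.

*3) Exceptional subchannels.* Only rate users transmit here. Let $\mathbf M$ have diagonal entries $g_k$ and off-diagonal entries $\epsilon X_{k,i}$, and let $a_k=g_kw_k-1$. The local problem is $\mathbf 0\le\mathbf p\perp\mathbf M\mathbf p-\mathbf a\ge\mathbf 0$.

For $S\subseteq\mathcal K_R$, let $D_S=\det\mathbf M_S$, and let $\mathbf p^S$ be $\mathbf M_S^{-1}\mathbf a_S$ extended by zeros. Whether $S$ is the support of a solution is decided by the signs of

$$D_S,\qquad D_Sp_k^S\ \ (k\in S),\qquad D_S(\mathbf M\mathbf p^S-\mathbf a)_j\ \ (j\in\mathcal K_R\setminus S).\tag{21}$$

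Fix the cross gains and set $\mathbf w_R=w^*\mathbf 1$. By Cramer's rule, each expression is a polynomial in at most $K$ direct gains and is affine in each of them. The coefficient of the product of all its variables is $1$, $w^*$ and $-w^*$, respectively.

For such a polynomial $f$ in $d$ variables with top coefficient $f_*$,

$$\Pr(|f|<|f_*|\tau^d)\le2d\tau.$$

Indeed, write $f=g_1f_1+f_0$. Given $|f_1|\ge|f_*|\tau^{d-1}$, the probability is at most $2\tau$, because $g_1$ has density at most one. Induction on $d$ finishes the bound.

Take $\tau=N^{-3\eta}$. Being exceptional depends only on the cross gains, so a union bound shows that w.h.p. all expressions (21) have magnitude at least $cN^{-1/10}$ on every exceptional subchannel. Across $\mathcal W$ they change by $O(L^KN^{-1/3})$, so their signs are constant. The solutions therefore form a fixed number of distinct affine branches, with slopes $O(L^KN^{1/10})$.

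*4) A product formula.* Every choice of branches is followed by an NE, by Proposition 4. Suppose that two equilibria follow the same branches. The subchannels omitted from (20) contribute $o(N)\|\Delta\mathbf w\|$ in total. Hence $|\Delta w_k|=o(1)\|\Delta\mathbf w\|$ for rate users.

For an EE user, $s_n$ in (6) vanishes outside $\mathcal N_e$. On $\mathcal N_e$ it is at most one, so $s_n\le2\log(1+s_n)$. Since $\Delta S_e=0$, (1), (6) and (12) give

$$|\Delta w_e|\le2\max_{n\in\mathcal N_e}|\Delta z_e(n)|\le C\|\Delta\mathbf w\|/\lambda_0.$$

Thus $\Delta\mathbf w=\mathbf 0$ and the equilibria coincide. We conclude that w.h.p.

$$Z_N=\prod_nm(n),\tag{22}$$

where $m(n)$ counts the local solutions for the rate users alone, all at level $w^*$. These counts are independent and identically distributed. It remains to prove

$$\Pr(m\ne1)\sim\Pr(m=3)\sim\Lambda_N/N.\tag{23}$$

*5) Reduction to one pair.* Let $A=K^2+2$. The event $\mathcal E=\{T\le t+A\log t\}$ fails with probability $O(t^{-5}e^{-t})$, which is negligible in (23). We work on $\mathcal E$.

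The difference $\mathbf d$ of two distinct solutions satisfies $d_k(\mathbf M\mathbf d)_k\le0$ for every $k$. It is supported on users with $g_k>1/w^*$. Therefore the symmetric matrix $\mathbf U$, with zero diagonal and $U_{k,i}=X_{k,i}+X_{i,k}$, has an eigenvalue at most $-t$. Its Perron eigenvalue is then at least $t$, so

$$T\max_{k,i}U_{k,i}\ge\tfrac12\operatorname{tr}\mathbf U^2\ge t^2.$$

Some pair, say $\{1,2\}$, thus has $U_{1,2}\ge t-A\log t$. This implies the event $\mathcal Q$ that the cross gains other than $X_{1,2},X_{2,1}$ sum to at most $2A\log t$.

On $\mathcal Q$, fix $\mathbf p=(p_1,p_2)\ge\mathbf 0$. For the other users with $g_j>1/w^*$, this interference amounts to lowering their levels. By Proposition 3, their powers are unique and $O(\epsilon\log t)$-Lipschitz in $\mathbf p$. The noise plus the interference that they cause at receiver $k\in\{1,2\}$ is therefore $O(\kappa)$-Lipschitz, with $\kappa=\epsilon^2\log^2t$. Let $\nu_k$ be its value at $\mathbf p=\mathbf 0$. The values $\nu_1,\nu_2$ do not depend on $g_1,g_2,X_{1,2},X_{2,1}$.

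In the notation of (8), the problem reduces to $\mathbf 0\le\mathbf p\perp\mathbf F(\mathbf p)-\mathbf a\ge\mathbf 0$. Here $\mathbf F(\mathbf 0)=\mathbf 0$, and for any two points,

$$\Delta\mathbf F=\mathbf M'\Delta\mathbf p,\qquad\mathbf M'=\begin{pmatrix}g_1&b_1\\b_2&g_2\end{pmatrix}+O(\kappa).\tag{24}$$

Let $\zeta=\epsilon^{3/2}$, so that $\kappa=o(\zeta)$. We claim that multiple solutions imply $(1-\zeta)$-bistability, and that $(1+\zeta)$-bistability implies exactly three solutions.

Under either hypothesis, $g_1,g_2>1/w^*$ and $b_1b_2\ge(1-O(\kappa))g_1g_2$. Under the first, this follows from $d_k(\mathbf M'\mathbf d)_k\le0$. Since $b_1+b_2\le3\ell$ on $\mathcal E$, both $b_k$ are bounded below. All errors in (24) are thus relative errors $O(\kappa)$.

Every solution solves an exact problem (8) with some matrix $\mathbf M'$, whose ratios are $r_k(1+O(\kappa))$. Each support of size at most one carries at most one solution, since $F_k$ is strictly increasing in $p_k$. If some $a_k\le0$, the solution is therefore unique. If $a_1,a_2>0$ and $r_1<1-\zeta$, then $r_2>1+\zeta/2$. Every solution then has support $\{1\}$, by the proof of Proposition 2, and again it is unique. Together with the symmetric case, this proves the first claim.

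If $r_1,r_2\ge1+\zeta$, then (24) shows that both single-user solutions exist. The curve $F_1=a_1$ joins the $p_1$-axis, where $F_2>a_2$, to the $p_2$-axis, where $F_2<a_2$. It thus contains a solution with both users active. There is only one such solution, because every $\mathbf M'$ is nonsingular. This proves the second claim.

*6) The probability.* On $\mathcal Q$ we have $1\le\nu_k\le1+O(\epsilon\log t)$. For $\beta=1\pm\zeta$, formula (10), Laplace's method and $t\zeta\to0$ give, uniformly,

$$q\sim\frac14\sqrt{\frac\pi\ell}\,e^{-2\ell}\epsilon^{5/2}\,e^{-t\sqrt{\nu_1\nu_2}}.$$

The variable $\mathbb 1_{\mathcal Q}\,e^{-t(\sqrt{\nu_1\nu_2}-1)}$ is at most one. It converges almost surely to

$$\exp\Big(-\sum_{j\in\mathcal K_R\setminus\{1,2\}}(X_{1,j}+X_{2,j})[1-\ell/g_j]^+\Big),$$

whose mean is $\chi^{J-2}$. A $(1+\zeta)$-bistable pair has $U_{k,i}\ge t$, so on $\mathcal E$ there is at most one such pair. Summing over pairs and inserting (19) proves (23). The theorem follows from (22) and the Poisson limit of the binomial distribution.

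## Appendix D: Proof of Theorem 3

Let user 1 be the rate maximizer, and restrict $\mathcal W_0$ to $|w_1-\bar w|\le N^{-1/3}$. Fix $A\ge4$ with $\lambda_0\ge L-A\log L$. On $\mathcal N_e$, the local problem is (8) with $\nu_1=\nu_2=1$ and with $e$ as user 2. Outside the EE subchannels, user 1 is alone.

Let $D=g_1g_e-b_1b_2$. By union bounds, w.h.p. all of the $O(L^A)$ EE subchannels satisfy

$$g_e\le L+\log L,\qquad g_1,X_{1,e},X_{e,1}\le C\log L,\qquad|D|\ge N^{-1/10}.\tag{25}$$

The last bound uses the bounded density of $g_1$. In particular, $[g_ew_e-1]^+=O(\log L/L)$ and $p_e=O(\log L/L^2)$.

*1) Counting.* Let $\zeta=L^{-1/7}$. Suppose that $B\le L$ subchannels are $(1+\zeta)$-bistable throughout a trapping sub-box, and that the others are nowhere $1$-bistable in it. We show that $Z_N=3^B$.

Each of the $B$ subchannels has three affine branches. Every other subchannel has a unique solution, which is continuous and piecewise affine. By Proposition 4, it suffices to show that a choice of branches is followed by at most one NE.

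For a fixed choice, $S_e$ depends only on $(w_1,w_e)$. A subchannel contributes $\log(1+s_n)$ to $\partial S_e/\partial w_e$, plus $s_nb_1b_2/D$ if both users are active. By (11), the extra term is negative only on the $B$ bistable subchannels. There its magnitude is $s_nr_1r_2/(r_1r_2-1)\le L^{-1/2}$. Since $\log(1+s_n)\ge\phi(w_e,z_e(n))/w_e$,

$$\frac{\partial S_e}{\partial w_e}\ge\lambda_0S_e-\sqrt L\ge1\qquad\text{wherever }S_e\ge\Psi_e/2.$$

By (25), $S_e$ is $N^{1/5}$-Lipschitz in $w_1$. Two equilibria on the same branches thus satisfy $|\Delta w_e|\le N^{1/5}|\Delta w_1|$. Similarly, the total power of user 1 on the EE subchannels is $N^{1/5}$-Lipschitz in $\mathbf w$. Its power elsewhere has slope at least $cN$ in $w_1$, so $cN|\Delta w_1|\le N^{1/5}\|\Delta\mathbf w\|$. Together these bounds force $\Delta\mathbf w=\mathbf 0$.

*2) The case $u>A\log L$.* Here $\Lambda_N\to0$. A subchannel that is $1$-bistable somewhere in the box has $b_1b_2\ge g_1g_e$, and hence

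$$X_{1,e}+X_{e,1}\ge2\sqrt{g_1g_e}/\epsilon\ge2u\big(1-O(\log L/L)\big).\tag{26}$$

The expected number of such EE subchannels is $O(L^{A}\cdot L^{-3A/2})\to0$. Step 1 gives $Z_N=1$ w.h.p.

From now on $\sqrt\ell\le u\le A\log L$. Then $\epsilon\ge1$ for large $N$, and $\Lambda_N\asymp L^{3/2}u^{-1/2}e^{-2u}$.

*3) A narrow box.* User 1 is silent on $\mathcal F^-=\{n:g_1\le\ell-L^{-1/2}\}$. We claim that user $e$ is silent outside

$$\mathcal F^+=\{n:g_1\le\ell+L^{-1/2}\ \text{ or }\ X_{e,1}\le L^{-2/5}\}.$$

Indeed, on $\mathcal N_e$, user 1 receives interference $O(L^{-3/2}\log^2L)$. Outside $\mathcal F^+$ it therefore transmits at least $cL^{-1/2}$. It then causes interference at least $cL^{-9/10}$ at receiver $e$, which exceeds $g_ew_e-1$.

So $S_e$ lies between the sums (18) over $\mathcal F^-$ and $\mathcal F^+$. Both sets have inclusion probability $1-e^{-\ell}+O(L^{-2/5})$. Define $\lambda_e$ by

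$$N(1-e^{-\ell})\,e^{-\lambda_e}=\Psi_eL^3.\tag{27}$$

At $\lambda=\lambda_e\pm L^{-1/3}$, both sums equal $\Psi_e(1\mp L^{-1/3}+o_P(L^{-1/3}))$. Hence w.h.p. the sub-box $\mathcal W$ defined by $|1/w_e-\lambda_e|\le L^{-1/3}$ traps $\mathcal G$. Let $\mathbf w^\circ$ be its point with $w_1=\bar w$ and $w_e=1/\lambda_e$.

*4) Bistability at $\mathbf w^\circ$.* Apply (10) with $\mu_1=\ell$, $\mu_2=\lambda_e$ and $\beta=1+O(\zeta)$, and substitute $x=y\sqrt{\ell/\lambda_e}$. The exponent becomes $-u'(y+1/y)$ with $u'=u+o(1)$. The denominator becomes $\lambda_e^2(1+o(1)(1+y))^2$, with a nonnegative error term. Under the weight $e^{-u'(y+1/y)}$, the mean of $y$ is bounded. Using (27), we obtain

$$Nq\sim Ne^{-\lambda_e}e^{-\ell}(\ell/\lambda_e)^{3/2}\mathcal I(u)\sim\frac{\Psi_e(\ell L)^{3/2}\mathcal I(u)}{e^\ell-1}.$$

Let $B$ count the subchannels that are $(1+2\zeta)$-bistable at $\mathbf w^\circ$ for some $e$. Overlaps between EE users have expected number $O(L^{2A}/N)=o(\Lambda_N)$, so $B$ is binomial with mean asymptotic to $\Lambda_N$. The expected number of subchannels that are $(1-\zeta)$-bistable but not $(1+2\zeta)$-bistable is $o(\Lambda_N)$.

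*5) Passing from $\mathbf w^\circ$ to $\mathcal W$.* Call an EE subchannel *marginal* if $|g_1-\ell|\le N^{-1/4}$ or $|g_e-\lambda_e|\le L^{-1/6}$. On the other EE subchannels, $a_1$ and $a_2$ vary across $\mathcal W$ by relative amounts $O(L^{-1/6})=o(\zeta)$, and so do $r_1$ and $r_2$.

The first kind of marginal subchannel has expected number $O(L^AN^{-1/4})=o(\Lambda_N)$. For the second kind, $|a_2|=O(L^{-7/6})$. Under (25), $1$-bistability anywhere in $\mathcal W$ forces $0<a_1\le b_1a_2/g_e$, and so $|g_1-\ell|=O(L^{-5/3}\log L)$. By (26), it also forces $X_{1,e}+X_{e,1}\ge2u-1$. These constraints concern independent variables. The expected number of subchannels meeting them is

$$O\big(L^{3-1/6}\cdot L^{-5/3}\log L\cdot ue^{-2u}\big)=o(\Lambda_N).$$

If $\Lambda_N\to\Lambda<\infty$, the hypotheses of Step 1 therefore hold w.h.p., and $Z_N=3^B$ gives (15). If $\Lambda_N\to\infty$, then w.h.p. at least $\Lambda_N/2$ subchannels are $(1+\zeta)$-bistable throughout $\mathcal W$. Proposition 4 gives $Z_N\ge3^{\Lambda_N/2}$.

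## Appendix E: Proof of Theorem 4

Assume $\liminf\Xi_N>1$. Then $J\le1$ or $\epsilon\to0$. Choose $\eta>0$ with $(1-\eta)^3\liminf\Xi_N>1$. Proposition 5 gives a trapping box satisfying restrictions 1 and 4, in which $\theta_k:=1/w_k^+\ge(1-\eta)\bar\lambda_k$. Define $\rho(n)$ as in Proposition 3.

If $\rho(n)>1-\eta$, then some pair satisfies $g_k>\theta_k$, $g_i>\theta_i$ and $T>2(1-\eta)\sqrt{\theta_k\theta_i}/\epsilon$. Since $\Pr(T>x)\le Ce^{-(1-\eta)x}$, this has probability at most $CN^{-(1-\eta)^3\Xi_N}=o(1/N)$. So w.h.p. $\rho(n)\le1-\eta$ for all $n$.

Moreover, $\rho(n)\le\delta_NT(n)$, where $\delta_N=\epsilon/(2\min_{k\ne i}\sqrt{\theta_k\theta_i})\to0$. For two equilibria, (12) gives

$$\sqrt{\theta_k}\,|\Delta z_k(n)|\le C\delta_NT(n)\|\Delta\mathbf w\|_\theta\qquad\text{whenever }g_k(n)>\theta_k.\tag{28}$$

For a rate user, the private subchannels with $g_k\ge4\ell$ give $\sum_n\omega_k(n)\ge cN$. Summing (5) and using $\sum_nT(n)\le CN$ yields $\sqrt{\theta_k}|\Delta w_k|\le C\delta_N\|\Delta\mathbf w\|_\theta$.

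For an EE user, put $M_e=Ne^{-\theta_e}$. By restriction 4, w.h.p. at least $cM_e$ private subchannels have $g_e\ge1/w_e^-+1$. Along the segment in (6), this gives $\sum_n\log(1+s_n)\ge cM_e/L$. On the other hand,

$$\sum_ns_nT(n)\le\sum_n[g_e(n)/\theta_e-1]^+T(n).$$

The right side has mean $O(M_e/L)$, so w.h.p. it is at most $\delta_N^{-1/2}M_e/L$. Equations (6) and (28) now give $\sqrt{\theta_e}|\Delta w_e|\le C\delta_N^{1/2}\|\Delta\mathbf w\|_\theta$.

Hence $\Delta\mathbf w=\mathbf 0$, and (12) gives $\Delta\mathbf p=\mathbf 0$. An NE exists by Proposition 4, so $Z_N=1$ w.h.p.
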